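# ONE-ARMED BANDITS WITH COVARIATES: A SHORT PROOF THAT THE MYOPIC RULE IS ASYMPTOTICALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

Sarkar (1991) showed that, in a Bayesian one-armed bandit with a covariate and exponential family responses, the myopic rule and the optimal rule have the same regret to first order. We give a short proof of this result, including the exact constant. Each allocation is treated as a testing problem, so that no posterior distribution has to be approximated.

*Subject classification.* 62L05, 62L10.

*Key words and phrases.* One-armed bandit, covariates, myopic policy, Bayes regret, two-point test.

## 1. Introduction.

**1.1. *Statement of the problem.*** Patients are treated one at a time. Each presents a covariate and then receives either a standard treatment, whose effect is known, or a new one, whose effect depends on an unknown parameter $\theta$. Rewards are discounted by a factor $\alpha$ per patient. The myopic rule does what looks best for the current patient, while the optimal rule also values what can be learned for later ones.

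Sarkar (1991) proved that, as $\alpha\to1$, both rules fall short of an experimenter who knows $\theta$ by $\{\bar c+o(1)\}\ln(1/(1-\alpha))$, with the same explicit constant $\bar c$. Our purpose is to prove this more simply.

**1.2. *Rationale for a testing argument.*** The original proof expands the regret in terms of the posterior variance. This requires uniform consistency of the maximum likelihood estimator, a Bernstein–von Mises theorem with fourth moments that holds uniformly over policies, uniform integrability, and three remainder estimates.

We fix the covariate $x$ of the next patient instead. The only question is then the sign of the mean advantage $\mu(x,\theta)$ of the new treatment. After $n$ patients, this sign is in doubt only when $\theta$ lies within about $n^{-1/2}$ of a zero $a$ of $\mu(x,\cdot)$. The sign of the score at $a$ indicates on which side of $a$ the parameter lies. The myopic decision does at least as well as this test, because it is a Bayes decision. A comparison of the two points $a\pm u/\sqrt n$ shows that, asymptotically, no decision does better.

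**1.3. *Summary of results.*** We prove both main theorems of Sarkar (1991). Three lemmas and two propositions replace the nine lemmas, six propositions and three corollaries of that article, none of which is assumed here. The probabilistic limit theorems we need are the law of large numbers and the central limit theorem for iid variables.

Section 2 sets up the problem, and Section 3 states the conditions and the theorems. The lemmas are proved in Section 4 and the theorems in Section 5.

**1.4. *Summary of references.*** Woodroofe (1979) introduced the problem and proved the result for a location model. Sarkar (1991) extended it to exponential families, and we know of no other proof of that extension. Goldenshluger and Zeevi (2009) obtained minimax rates in Woodroofe's model. Bastani, Bayati and Khosravi (2021) proved logarithmic regret bounds for greedy rules with vector covariates. These later results give the order of the regret rather than the Bayes constant.

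The testing ideas used below are classical. Two-point bounds and local likelihood expansions are Le Cam's; see Le Cam (1986). Johnson and Truax (1974) found the asymptotic Bayes risk of one-sided tests for iid exponential family data. Hirano and Porter (2009) used the Gaussian limit experiment to find asymptotically optimal rules for a single treatment choice. Armstrong (2022) gives a general likelihood expansion under adaptive assignment; we derive directly the special case that we need.

Three devices are retained from the earlier proofs. In Lemma 2, the use of an exponential moment of the amount of sampling goes back to Woodroofe, and the compactness argument is Sarkar's. The window of times in Section 5.4, within which the myopic regret controls the optimal rule, is also Sarkar's. The covering by Lipschitz graphs in Lemma 1 is a standard tool of real analysis [cf. Federer (1969), Section 3.1].

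## 2. Mathematical formulation.

**2.1. *The model.*** After subtracting its known conditional mean from the rewards, we may suppose that the standard treatment pays $0$. Let $X_k$ be the covariate of patient $k$, and let $Y_k$ be the reward that the new treatment would give. Under $P_\theta$, $\theta\in\Theta$, the pairs $(X_k,Y_k)$ are iid, and $X_k$ has a known distribution $F$ on $\mathscr X$. The parameter has prior $\pi$, and $E^\pi|Y_1|<\infty$. With $\rho$ denoting any distribution on $\Theta$, write

$$
\mu(x,\theta)=E_\theta[Y_1\mid X_1=x],\qquad \bar\mu(x,\rho)=\int\mu(x,\theta)\,d\rho(\theta),\qquad \nu(\theta)=\int\mu(x,\theta)^+\,dF(x).
$$

**2.2. *Policies and their worth.*** A policy $\delta$ gives patient $k$ the new treatment if $\delta_k=1$ and the standard one if $\delta_k=0$. Here $\delta_k$ is a measurable function of $X_k$ and the past $\mathscr F_{k-1}$, where $\mathscr F_n=\sigma(X_k,\delta_k,\delta_kY_k:k\le n)$. We write $\delta_k(x)$ for the decision that would be taken if $X_k=x$, and $\pi_n$ for the posterior given $\mathscr F_n$. The worth of $\delta$ and the value of the problem are

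$$
U_\alpha(\delta,\pi)=\sum_{k\ge1}\alpha^{k-1}E^\pi[\delta_k\,\mu(X_k,\theta)],\qquad U_\alpha(\pi)=\sup_\delta U_\alpha(\delta,\pi).
$$

**2.3. *The myopic and optimal policies.*** The myopic policy is $\delta^0_k=1\{\bar\mu(X_k,\pi_{k-1})>0\}$. Let $\mathscr C$ be the class of policies that have $\delta_k=1$ whenever $\bar\mu(X_k,\pi_{k-1})>0$.

Under the conditions below, $\sup_\theta|\mu(x,\theta)|$ is $F$-integrable (Remark 3.1). The usual contraction argument of discounted dynamic programming [cf. Blackwell (1965)] then gives

$$
U_\alpha(\rho)=\int\max\Big\{\alpha U_\alpha(\rho),\ \bar\mu(x,\rho)+\alpha E^\rho[U_\alpha(\rho^*)\mid X_1=x]\Big\}\,dF(x),
$$

where $\rho^*$ is the posterior given $(X_1,Y_1)$. Choosing the larger term at every stage defines an optimal policy $\delta^\alpha$. Each $U_\alpha(\delta,\cdot)$ is linear and $\rho^*$ averages to $\rho$, so the conditional expectation is at least $U_\alpha(\rho)$. Hence $\delta^\alpha\in\mathscr C$.

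## 3. One-parameter exponential family model.

**3.1. *Assumptions.*** These are the conditions of Sarkar (1991), with the same numbering. Primes denote derivatives in $\theta$.

CONDITION 1. $\Theta\subset\mathbb R$ is a compact interval, of length $|\Theta|$.

CONDITION 2. Given $X_1=x$, the law of $Y_1$ under $P_\theta$ is $\exp\{\theta t(x,y)-\psi(x,\theta)\}\Lambda_x(dy)$, where $t$ is measurable, $\Lambda_x$ is $\sigma$-finite and $t(x,Y_1)$ is nondegenerate. The family is defined for all $\theta$ in an open set $\Theta_1\supset\Theta$.

CONDITION 3. The prior $\pi$ has a density $\xi$ that is positive and continuous on the interior of $\Theta$. We put $\xi=0$ elsewhere.

CONDITION 4. For every $\theta\in\Theta_1$:

- (a) $\mu(x,\theta)$ is finite for all $x$;
- (b) $\mu(\cdot,\theta)$ is differentiable near each of its zeros, and $\partial_x\mu>0$ at those zeros.

CONDITION 5. $\mathscr X\subseteq\mathbb R$, $F$ has a bounded continuous density $f$, and:

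- (a) $F\{x:\mu(x,\theta)=0\}=0$ for every $\theta\in\Theta$;
- (b) $F\{x:\bar\mu(x,\rho)>0\}>0$ for every distribution $\rho$ on $\Theta$;
- (c), (d), (e) the suprema over $\Theta$ of $|\mu'|$, $|\mu''|$ and $(\psi'')^2$, respectively, are $F$-integrable.

REMARK 3.1. A Laplace transform is analytic on any open interval where it converges absolutely, and it may be differentiated under the integral there [Brown (1986), Chapter 2]. Thus $\psi(x,\cdot)$ and $\mu(x,\cdot)$ are analytic near $\Theta$. Given $X_1=x$, the variable $t(x,Y_1)$ has mean $\psi'$ and variance $\psi''>0$. The function

$$
M(x)=\sup_{\theta\in\Theta}\{|\mu'(x,\theta)|+|\mu''(x,\theta)|\}
$$

is finite and $F$-integrable. Since $E^\pi|Y_1|<\infty$, the same follows for $\sup_\theta|\mu(x,\theta)|$.

REMARK 3.2. Sarkar (1991) takes Conditions 1 and 3 to include boundedness of $\xi$; see the proof of Lemma A.1 there. The theorems of that article are also stated with $\nu''$ continuous on $\Theta$, and hence bounded. We need only one of these two properties:

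$$
\xi\ \text{is bounded,}\quad\text{or}\quad \nu''\ \text{is essentially bounded.}\tag{B}
$$

We display (B) because it does not follow from the bare wording of the conditions, as the next example shows.

**3.2. *Example* 1.** Let $\Theta=[0,1]$ and $\xi(\theta)=1/(2\sqrt\theta)$. Let $e^{X_1}$ have the $\chi_1^2$ distribution, and let $Y_1$ be $N(e^x-\theta,1)$ given $X_1=x$. Conditions 1–5 hold, with $t=e^x-y$ and $\psi=\theta^2/2$. Here $\nu''(\theta)$ is the $\chi^2_1$ density, so both $\xi$ and $\nu''$ are of order $\theta^{-1/2}$ near $0$.

**3.3. *Results.*** The regret of a policy is

$$
R_\alpha(\delta,\pi)=\frac1{1-\alpha}\int\nu\,d\pi-U_\alpha(\delta,\pi).
$$

Put

$$
\sigma^{-2}(\theta)=\int_{\mu(x,\theta)>0}\psi''(x,\theta)\,dF(x),\qquad h(\theta)=\nu''(\theta)-\int_{\mu(x,\theta)>0}\mu''(x,\theta)\,dF(x),
$$

$$
\bar c=\bar c(\pi)=\frac12\int_\Theta\sigma^2(\theta)h(\theta)\xi(\theta)\,d\theta .
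$$

Conditions 5b and 5e give $0<\sigma(\theta)<\infty$. Lemma 1 shows that $h$ is defined almost everywhere and is nonnegative.

**THEOREM 1.** *If Conditions 1–5 and* (B) *hold, then $\bar c<\infty$ and*

$$
R_\alpha(\delta^0,\pi)=\{\bar c+o(1)\}\ln\frac1{1-\alpha}\qquad\text{as }\alpha\to1.
$$

**THEOREM 2.** *Under the same assumptions,*

$$
\inf_{\delta\in\mathscr C}R_\alpha(\delta,\pi)=R_\alpha(\delta^\alpha,\pi)=\{\bar c+o(1)\}\ln\frac1{1-\alpha}\qquad\text{as }\alpha\to1.
$$

**3.4. *Comments.*** Assumption (B) cannot be omitted. In Example 1 we have $\sigma\ge1$, so $\bar c=\infty$, whereas every regret is finite.

On the other hand, suppose that $\mu(\cdot,\theta)$ has exactly one zero $x(\theta)$ for each $\theta\in\Theta$, and that $\mu$ is jointly $C^1$ near these zeros. This is the setting of the implicit function argument in the original proof. The substitution $x=x(a)$ in (3) below then recovers Sarkar's formula

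$$
h(\theta)=f(x(\theta))\,\frac{\mu'(x(\theta),\theta)^2}{\partial_x\mu(x(\theta),\theta)} .
$$

This function is continuous, so in that setting (B) holds for every prior allowed by Condition 3. Our proof needs neither uniqueness of the zero nor joint smoothness.

## 4. Preliminary lemmas.

**4.1. *Preliminaries.*** Call a decision *wrong* for $(x,\theta)$ if it differs from $1\{\mu(x,\theta)>0\}$. A wrong decision costs $|\mu(x,\theta)|$. Let $e_n(x,\theta)$ be the $P_\theta$-probability that $\delta_{n+1}(x)$ is wrong. Since $X_{n+1}$ is independent of $\theta$ and $\mathscr F_n$,

$$
R_\alpha(\delta,\pi)=\sum_{n\ge0}\alpha^nr_n(\delta),\qquad r_n(\delta)=\iint|\mu(x,\theta)|\,e_n(x,\theta)\,\xi(\theta)\,d\theta\,dF(x).\tag{1}
$$

Let $T_n(\delta)=r_0(\delta)+\dots+r_{n-1}(\delta)$ be the expected loss on the first $n$ patients.

DEFINITION 1. A sequence of pairs $(n,\delta)$ with $n\to\infty$ is *consistent* if $T_n(\delta)/n\to0$. The policy may change from term to term.

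Under any policy, the density of $P_\theta$ with respect to $P_a$ on $\mathscr F_n$ is $\exp\{l_n(\theta)-l_n(a)\}$, where

$$
l_n(\theta)=\sum_{k=1}^n\delta_k\{\theta t(X_k,Y_k)-\psi(X_k,\theta)\}
$$

is concave. For $a\in\Theta$, the probability that the score at $a$ fails to point toward the true value $a+u/\sqrt n$ is

$$
p_n(a,u)=P_{a+u/\sqrt n}\,[\,u\,l_n'(a)\le0\,].
$$

We set $p_n(a,u)=0$ if $a+u/\sqrt n\notin\Theta$. With $\Phi$ the standard normal distribution function, the constant in the theorems will come from

$$
\int_{-\infty}^\infty|u|\,\Phi(-|u|/\sigma)\,du=\frac{\sigma^2}2.\tag{2}
$$

**4.2. *The zeros of the mean reward.*** Let $Z(x)=\{a\in\Theta:\mu(x,a)=0\}$.

**LEMMA 1.** (i) *If $\mathscr N\subset\Theta$ is Lebesgue null, then for $F$-almost every $x$ the set $Z(x)$ is finite, interior to $\Theta$ and disjoint from $\mathscr N$.*

(ii) *The function $\nu'$ is absolutely continuous, $h$ is nonnegative and integrable, and for every Borel function $g\ge0$,*

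$$
\int\sum_{a\in Z(x)}|\mu'(x,a)|\,g(a)\,dF(x)=\int_\Theta g(a)h(a)\,da.\tag{3}
$$

PROOF. (i) For integers $i$ and $j\ge1$, let $W_{ij}$ be the set of pairs $(x,a)$ such that $a\in Z(x)$, $i\le jx\le i+1$, $M(x)\le j$ and

$$
|z-x|\le j\,|\mu(z,a)|\quad\text{for all }z\in\mathscr X\text{ with }|z-x|\le1/j.
$$

By Condition 4b, every pair with $a\in Z(x)$ belongs to some $W_{ij}$. If $(x,a)$ and $(\tilde x,\tilde a)$ both belong to $W_{ij}$, then

$$
|\tilde x-x|\le j\,|\mu(\tilde x,a)-\mu(\tilde x,\tilde a)|\le j^2|a-\tilde a|.
$$

Thus $x$ is a Lipschitz function of $a$ on $W_{ij}$. Lipschitz functions map null sets to null sets, and $F$ has a density. So for almost every $x$, the set $Z(x)$ misses both $\mathscr N$ and the endpoints of $\Theta$. For such $x$ the analytic function $\mu(x,\cdot)$ is not identically zero, and $Z(x)$ is finite.

(ii) For such $x$, let $H_x$ be the measure with mass $|\mu'(x,a)|$ at each $a\in Z(x)$, and let $D(x,\cdot)$ be the right derivative of $\mu(x,\cdot)^+$. Off $Z(x)$ we have $D=\mu'1\{\mu>0\}$, and $D$ jumps by $|\mu'(x,a)|$ at each $a\in Z(x)$. With $\theta_0=\min\Theta$, therefore,

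$$
D(x,\theta)-D(x,\theta_0)=\int_{\theta_0}^\theta\mu''(x,s)1\{\mu(x,s)>0\}\,ds+H_x[\theta_0,\theta].\tag{4}
$$

This shows that $H_x$ is measurable in $x$ and has total mass at most $(2+|\Theta|)M(x)$. Hence $H=\int H_x\,dF(x)$ is a finite measure, and by (i) it is absolutely continuous.

Dominated convergence and Condition 5a give $\nu'(\theta)=\int D(x,\theta)\,dF(x)$. Integrating (4) against $F$ now shows that $\nu'$ is absolutely continuous and that the density of $H$ is $h$. This is (3). □

**4.3. *An error bound for the myopic policy.***

**LEMMA 2.** *There is $b>0$ such that, under $\delta^0$, $p_n(a,u)\le e^{-bu^2}$ for all $n\ge1$, $a$ and $u$.*

PROOF. Let $w(x)=\frac12\min_{\theta\in\Theta}\psi''(x,\theta)>0$, and define

$$
b=|\Theta|^{-2}\inf_\rho\int_{\bar\mu(x,\rho)>0}\big(1-e^{-|\Theta|^2w(x)}\big)\,dF(x).
$$

The integral is positive by Condition 5b. It is lower semicontinuous in $\rho$ by Fatou's lemma, because $\bar\mu(x,\cdot)$ is weakly continuous. The distributions on $\Theta$ form a weakly compact set, so $b>0$.

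Let $\theta=a+u/\sqrt n\in\Theta$ and $s=(\theta-a)^2\le|\Theta|^2$. On the event $u\,l_n'(a)\le0$, Taylor's theorem gives $l_n(\theta)-l_n(a)\le-s\sum_{k\le n}\delta_k^0w(X_k)$. Changing measure, we get

$$
p_n(a,u)\le E_a\prod_{k=1}^ne^{-s\delta_k^0w(X_k)}.
$$

Since $1-e^{-sw}$ is concave in $s$ and vanishes at $s=0$,

$$
E_a\big[e^{-s\delta_k^0w(X_k)}\mid\mathscr F_{k-1}\big]=1-\int_{\bar\mu(x,\pi_{k-1})>0}\big(1-e^{-sw(x)}\big)\,dF(x)\le1-bs.
$$

Thus $p_n(a,u)\le(1-bs)^n\le e^{-bu^2}$. □

**4.4. *Limiting error probabilities.*** Along a consistent sequence, most patients are treated as they would be if $\theta$ were known. The score is therefore close to an iid sum.

**LEMMA 3.** *Every consistent sequence has a subsequence along which, for almost every $a\in\Theta$, the following hold for all $u\ne0$:*

(i) $p_n(a,u)\to\Phi(-|u|/\sigma(a))$;

(ii) *for any events $A_n\in\mathscr F_n$,*

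$$
\liminf\big\{P_{a+u/\sqrt n}(A_n)+P_{a-u/\sqrt n}(A_n^c)\big\}\ge2\Phi(-|u|/\sigma(a)).
$$

PROOF. Put $\delta_k^*=1\{\mu(X_k,a)>0\}$, and for a function $g(x,a)\ge0$ let

$$
d_n(g,a)=\frac1n\sum_{k=1}^nE_a\big[\,|\delta_k-\delta_k^*|\,g(X_k,a)\big].
$$

Then $\int d_n(|\mu|,a)\xi(a)\,da=T_n(\delta)/n\to0$. So along a subsequence, $d_n(|\mu|,a)\to0$ for almost every $a$. Fix such an $a$ in the interior of $\Theta$, write $\sigma=\sigma(a)$, and work under $P_a$. For every $K$,

$$
d_n(\psi'',a)\le K\,d_n(|\mu|,a)+\int_{\psi''(x,a)>K|\mu(x,a)|}\psi''(x,a)\,dF(x).
$$

The last integral tends to $0$ as $K\to\infty$, by Conditions 5a and 5e. Hence $d_n(\psi'',a)\to0$.

Now consider

$$
S_n=\frac{l_n'(a)}{\sqrt n}=\frac1{\sqrt n}\sum_{k=1}^n\delta_k\{t(X_k,Y_k)-\psi'(X_k,a)\},\qquad V_n=\frac1n\sum_{k=1}^n\delta_k\psi''(X_k,a).
$$

Replacing $\delta_k$ by $\delta_k^*$ makes the summands iid. The replacement changes $V_n$ by at most $d_n(\psi'',a)$ in $L^1$. It changes $S_n$ by a sum of martingale differences with total variance $d_n(\psi'',a)$. Consequently $V_n\to\sigma^{-2}$ in probability, and $S_n$ converges in law to $S\sim N(0,\sigma^{-2})$.

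By Taylor's theorem, $l_n(a+u/\sqrt n)-l_n(a)$ differs from $uS_n-u^2V_n/2$ in $L^1$ by at most

$$
\frac{u^2}2\int\sup_{|\theta-a|\le|u|/\sqrt n}|\psi''(x,\theta)-\psi''(x,a)|\,dF(x),
$$

which tends to $0$ by dominated convergence. So the density of $P_{a+u/\sqrt n}$ with respect to $P_a$ on $\mathscr F_n$ is

$$
L_n(u)=\exp\{uS_n-u^2/(2\sigma^2)+o_P(1)\}.
$$

Concavity of $l_n$ also gives $L_n(u)\le e^{uS_n}$. The variables averaged in the next two displays are therefore bounded by $1$, and their convergence in law implies convergence of their means. First,

$$
p_n(a,u)=E_a\big[L_n(u)1\{uS_n\le0\}\big]\to E\big[e^{uS-u^2/(2\sigma^2)}1\{uS\le0\}\big]=\Phi(-|u|/\sigma).
$$

Second, the sum in (ii) is at least

$$
E_a\min\{L_n(u),L_n(-u)\}\to E\,e^{-|uS|-u^2/(2\sigma^2)}=2\Phi(-|u|/\sigma).\qquad\square
$$

## 5. Proof of the theorems.

**5.1. *Upper bound on the regret for the myopic policy.***

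**PROPOSITION 1.** $\limsup_{n\to\infty}nr_n(\delta^0)\le\bar c<\infty$.

PROOF. Let $\hat\theta_n$ be the smallest maximizer of $l_n$ on $\Theta$. The myopic decision minimizes the posterior expected loss. So $r_n(\delta^0)$ is at most the expected loss of the decision $1\{\mu(x,\hat\theta_n)>0\}$, computed from the same data.

Take $x$ with $Z(x)$ finite, and $\theta\notin Z(x)$. Let $Z(x,\theta)$ consist of the nearest point of $Z(x)$ on each side of $\theta$, where there is one. If the decision based on $\hat\theta_n$ is wrong, then some $a\in Z(x,\theta)$ lies in the closed interval between $\theta$ and $\hat\theta_n$. Concavity then forces $(\theta-a)l_n'(a)\le0$. With $u=\sqrt n(\theta-a)$, Taylor's theorem gives $n|\mu(x,\theta)|\le\sqrt n\,|u|\,|\mu'(x,a)|+M(x)u^2$. Hence

$$
nr_n(\delta^0)\le\iint\sum_{a\in Z(x,\theta)}\big\{\sqrt n\,|u|\,|\mu'(x,a)|+M(x)u^2\big\}\,p_n(a,u)\,\xi(\theta)\,d\theta\,dF(x).
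$$

By Lemma 2, $u^2p_n(a,u)$ is at most $1/b$ and tends to $0$ for fixed $\theta\ne a$. The sum has at most two terms, so the part containing $M(x)$ tends to $0$ by dominated convergence. In the other part, enlarge $Z(x,\theta)$ to $Z(x)$, change variables from $\theta$ to $u$, and apply (3):

$$
nr_n(\delta^0)\le\iint|u|\,p_n(a,u)\,\xi(a+u/\sqrt n)\,h(a)\,da\,du+o(1).
$$

By (B) and Condition 5d, either $\xi$ or $h$ is essentially bounded. So $\omega(s)=\int_\Theta|\xi(a+s)-\xi(a)|h(a)\,da$ is bounded and tends to $0$ as $s\to0$. This follows from dominated convergence in the first case and from continuity of translation in $L^1$ in the second. Replacing $\xi(a+u/\sqrt n)$ by $\xi(a)$ therefore costs at most $\int|u|e^{-bu^2}\omega(u/\sqrt n)\,du=o(1)$, and

$$
nr_n(\delta^0)\le\iint|u|\,p_n(a,u)\,\xi(a)h(a)\,da\,du+o(1).\tag{5}
$$

The integrand is dominated by the integrable function $|u|e^{-bu^2}\xi(a)h(a)$. In particular $r_n(\delta^0)=O(1/n)$, so the sequence $(n,\delta^0)$ is consistent. Every subsequence thus has a further subsequence along which Lemma 3(i) holds. Along it, dominated convergence and (2) show that the integral in (5) has the finite limit $\bar c$. □

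**5.2. *Lower bound on the regret.***

**PROPOSITION 2.** *Along every consistent sequence, $\liminf nr_n(\delta)\ge\bar c$.*

PROOF. Pass to a subsequence along which $nr_n(\delta)$ tends to its lower limit and Lemma 3 holds. By Lemma 1(i), for almost every $x$ the set $Z(x)$ is finite and interior to $\Theta$, and Lemma 3(ii) holds at each of its points. Fix such an $x$. Choose $\varepsilon>0$ so that the intervals $(a-\varepsilon,a+\varepsilon)$, $a\in Z(x)$, are disjoint and lie in $\Theta$. With $\theta_\pm=a\pm u/\sqrt n$,

$$
n\int|\mu(x,\theta)|e_n(x,\theta)\xi(\theta)\,d\theta\ \ge\sum_{a\in Z(x)}\int_0^{\varepsilon\sqrt n}\sum_\pm\sqrt n\,|\mu(x,\theta_\pm)|\,\xi(\theta_\pm)\,e_n(x,\theta_\pm)\,du.\tag{6}
$$

For fixed $u>0$, both weights $\sqrt n\,|\mu(x,\theta_\pm)|\xi(\theta_\pm)$ tend to $u|\mu'(x,a)|\xi(a)$. If $\mu'(x,a)\ne0$, then $\mu(x,\theta_+)$ and $\mu(x,\theta_-)$ have opposite signs for large $n$. In that case $\delta_{n+1}(x)$ is wrong for exactly one of $\theta_+$ and $\theta_-$, and Lemma 3(ii) gives

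$$
\liminf\{e_n(x,\theta_+)+e_n(x,\theta_-)\}\ge2\Phi(-u/\sigma(a)).
$$

By Fatou's lemma and (2), the lower limit of the left side of (6) is at least

$$
\frac12\sum_{a\in Z(x)}|\mu'(x,a)|\,\xi(a)\,\sigma^2(a).
$$

By (3), the $F$-integral of this expression is $\bar c$. Fatou's lemma in $x$, applied to (1), finishes the proof. □

**5.3. *Proof of Theorem* 1.** The sequence $(n,\delta^0)$ is consistent, so the two propositions give $nr_n(\delta^0)\to\bar c$. Put

$$
\lambda=\ln\frac1{1-\alpha}=\sum_{n\ge1}\frac{\alpha^n}n .
$$

Since $\lambda\to\infty$ as $\alpha\to1$, it follows from (1) that $R_\alpha(\delta^0,\pi)/\lambda\to\bar c$. □

**5.4. *Proof of Theorem* 2.** The first equality holds because $\delta^\alpha$ is optimal and belongs to $\mathscr C$. Also $R_\alpha(\delta^\alpha,\pi)\le R_\alpha(\delta^0,\pi)$, so only the lower bound remains.

Let $J_\alpha$ be the set of integers $n$ with $\lambda^2\le n\le1/(1-\alpha)$. For $n\in J_\alpha$ and $k\le n-1$ we have $\alpha^k\ge\alpha^{\alpha/(1-\alpha)}\ge1/e$. By (1) and Theorem 1,

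$$
\frac{T_n(\delta^\alpha)}n\le\frac{e\,R_\alpha(\delta^\alpha,\pi)}{\lambda^2}\le\frac{e\,R_\alpha(\delta^0,\pi)}{\lambda^2}\to0 .
$$

Let $n_\alpha$ minimize $nr_n(\delta^\alpha)$ over $J_\alpha$, and call the minimum $m_\alpha$. Along any sequence $\alpha\to1$, the pairs $(n_\alpha,\delta^\alpha)$ are consistent. Proposition 2 therefore gives $\liminf m_\alpha\ge\bar c$.

In the series for $\lambda$, the terms with $n<\lambda^2$ add up to at most $1+2\ln\lambda$, and those with $n>1/(1-\alpha)$ add up to at most $1$. Hence, for $\alpha$ near $1$,

$$
R_\alpha(\delta^\alpha,\pi)\ge m_\alpha\sum_{n\in J_\alpha}\frac{\alpha^n}n\ge m_\alpha\,(\lambda-2\ln\lambda-2).
$$

Thus $\liminf R_\alpha(\delta^\alpha,\pi)/\lambda\ge\bar c$. □
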